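# Two and a Half Derivatives: Smoothness of the Loss and Risk Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning curve of an empirical risk minimizer can be serrated when the loss has a kink. We ask how smooth a loss must be for the teeth to disappear. For losses whose curvature lies between two positive constants, the threshold is two and a half derivatives. A modulus of continuity $\omega$ for the Hessian guarantees monotonicity beyond a distribution-free sample size if and only if $\omega(t)=o(\sqrt t)$. For every Hölder exponent $\alpha<1/2$, there is a fixed finite-dimensional problem, arbitrarily close to mean estimation, whose learning curve goes *up* at a set of sample sizes of density one. With a single parameter, a second threshold appears. For $1/4\le\alpha\le1/2$, the worst-case number of increases among the first $M$ steps is $M^{3/2-2\alpha}$, up to logarithmic factors.

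## 1 Introduction

A learning curve records how a learner's expected risk depends on the number of training samples. Loog, Viering, and Mey [1] showed that this curve can go up at arbitrarily large sample sizes, even for an empirical risk minimizer that is evaluated with its own loss. Two of their examples form a striking contrast. Estimating a mean under the squared distance is monotonic for every distribution on a bounded domain. Regression under the absolute loss, on a distribution with just two points, has a serrated curve (their Figure 1b).

The first loss is a parabola and the second has a kink. Where between the two does the serration stop? To isolate the role of smoothness, we keep the curvature of the loss between two positive constants. This excludes the least squares and variance counterexamples of [1], in which the curvature degenerates. One might then expect a continuous second derivative to suffice, since it already gives the usual $1/n$ asymptotics for the excess risk. It does not.

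A rough calculation suggests the answer. One more sample should lower the risk by about $n^{-2}$. The empirical minimizer lies about $n^{-1/2}$ from the optimum, where the risk has slope about $n^{-1/2}$. The new sample moves it by about $1/n$, and a Hessian that is only $\alpha$-Hölder can bias this move by $n^{-1-\alpha}$. The bias changes the risk by $n^{-3/2-\alpha}$, which equals the gain at $\alpha=1/2$.

We prove that this threshold is exact and describe what can happen below it. The table gives the worst case over losses and distributions.

| Hölder exponent of the Hessian | Increases, any finite dimension | Increases up to $M$, one dimension |
|---|---|---|
| $\alpha>1/2$ | none beyond a distribution-free $N$ | bounded |
| $\alpha=1/2$ | infinitely many | $M^{1/2}$, up to logarithms |
| $1/4<\alpha<1/2$ | density one | $M^{3/2-2\alpha}$, up to logarithms |
| $0<\alpha\le1/4$ | density one | of order $M$ |

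Each negative result uses one loss and one distribution, neither of which changes with the sample size.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 states the results, Section 5 applies them to some familiar learners, and Section 6 concludes. All proofs are in the appendix.

## 2 Earlier Work and How This Paper Relates to It

We first consider guarantees of monotonicity and then oscillating curves. A broader survey is [2].

### 2.1 Guarantees of Monotonic Behavior

The expectation of a convex function of a sample mean does not increase with the sample size, as shown by Marshall and Proschan [3]. This covers the mean estimation example of [1]. Sellke and Yin [4] prove monotonicity of maximum likelihood in well-specified Gaussian and Gamma models, and in exponential families under the reverse Kullback–Leibler divergence. Nakkiran et al. [5] treat optimally tuned ridge regression with isotropic Gaussian inputs. These results rely on a particular model or on convexity in a sample mean.

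Another line of work changes the learner to make it monotonic, either with high probability [6, 7] or, for classification, in expectation [8, 9].

Our guarantee concerns the unmodified empirical risk minimizer, holds for all distributions at once, and assumes only bounds on derivatives. Its proof combines the leave-one-out averaging behind [3] with the stability of strongly convex minimization [10].

### 2.2 Oscillating Curves

In the theorems of [1], the bad distribution is chosen after the sample size. Chen, Loog, and Krijthe [11] analyze the fixed absolute loss example and show that its curve oscillates forever. Theirs is the closest earlier negative result. Their loss is neither differentiable nor strongly convex, whereas ours have Hessians arbitrarily close to the identity. Chen et al. [12] prescribe the ups and downs of a risk curve in linear regression, but as a function of the number of features.

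Oscillation caused by lattice distributions is classical. It appears in Esseen's Fourier analysis of the central limit theorem [13] and in the coverage of binomial confidence intervals [14]. Our counterexamples make the loss resonate with such a lattice. We also borrow Huber's reduction of a one-dimensional M-estimator to sums of independent variables [15], the Rudin–Shapiro signs [16], and the idea of the large sieve [17]. We know of no earlier work that relates monotonicity to a smoothness exponent.

## 3 Ascents and Smoothness

### 3.1 Preliminaries

Let $S_n=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $D$ on $\mathcal Z$. The hypothesis class is $\mathcal H=\mathbb R^d$, the loss is $\ell(z,h)$, and the risk is $R(h)=\mathbb E\,\ell(z,h)$. The learner $A_{\rm erm}$ minimizes $\frac1n\sum_i\ell(z_i,h)$. Its learning curve is
$$L_n:=\mathbb E\,R(A_{\rm erm}(S_n)).$$

**Definition 1 (ascent).** A sample size $n$ is an *ascent* if $L_{n+1}>L_n$. We write $U(M)$ for the number of ascents $n\le M$.

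Following [1], the learner is *weakly monotonic* if there is an $N$ such that no distribution on $\mathcal Z$ has an ascent $n\ge N$.

### 3.2 Degrees of Smoothness

Derivatives of the loss are taken in $h$. Vectors carry the Euclidean norm and matrices the operator norm.

**Definition 2 (regular loss).** A measurable loss is *regular* if it is twice continuously differentiable in $h$, both $\ell(z,0)$ and $\nabla\ell(z,0)$ are bounded on $\mathcal Z$, and there are $\lambda>0$ and $\kappa\ge1$ such that
$$\lambda I\preceq\nabla^2\ell(z,h)\preceq\kappa\lambda I\qquad\text{for all }z,h.$$

For a regular loss, all minimizers are unique. We write $h^*$ for the minimizer of $R$ and put $\sigma^2:=\mathbb E|\nabla\ell(z,h^*)|^2$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$.

**Definition 3 ($\omega$-smooth loss).** A regular loss is *$\omega$-smooth* if, for some $K$,
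$$\|\nabla^2\ell(z,h)-\nabla^2\ell(z,h')\|\le K\omega(|h-h'|)\qquad\text{for all }z,h,h'.$$
When $\omega(t)=t^\alpha$ with $0<\alpha\le1$, we call it a *$C^{2,\alpha}$ loss*.

## 4 Theoretical Results

### 4.1 Losses that Are Smooth Enough

Multiplying the loss by a positive constant does not change the ascents, so here we take $\lambda=1$.

**Theorem 1.** *Let $\ell$ be $\omega$-smooth with $\lambda=1$, and put*
$$G:=(1+\kappa)\sup_z|\nabla\ell(z,0)|,\qquad \eta_n:=K\omega(G/n)+\frac{\kappa}{n+1}.$$
*For every $D$ and $n$, we have $L_{n+1}-L_n\le\kappa G^2\eta_n n^{-3/2}$. If moreover $8\kappa^2\eta_n\sqrt{n+1}\le1$, then for every $D$,*
$$L_n-L_{n+1}\ge\frac{\sigma^2}{16\kappa^2(n+1)^2}.$$

In particular, a $C^{2,\alpha}$ loss with $\alpha>1/2$ gives weak monotonicity for any
$$N\ge\max\left\{256\kappa^6,\ (23\kappa^2KG^\alpha)^{2/(2\alpha-1)}\right\}.$$
This bound does not involve the dimension. At $\alpha=1/2$, the theorem still gives weak monotonicity if $8\kappa^2K\sqrt G<1$.

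### 4.2 Losses that Are Not

Our counterexamples are small perturbations of the loss $\frac12|h-z|^2$. We perturb its convex conjugate, because the learning curve then depends linearly on the perturbation. Write $\bar z_n$ for the sample mean and
$$Vu(y):=y\cdot\nabla u(y)-u(y).$$

**Lemma 1.** *Let $\mathcal Z\subset\mathbb R^d$ be bounded. Let $u\in C^2(\mathbb R^d)$ satisfy $u(0)=0$ and $\|\nabla^2u\|\le\varepsilon\le1/2$ everywhere. Let $\Phi$ be the convex conjugate of $\Psi(y)=\frac12|y|^2+u(y)$, and put*
$$\ell_u(z,h):=\Phi(h)-z\cdot h+\tfrac12|z|^2.$$
*Then $\ell_u$ is regular with $\kappa=(1+\varepsilon)/(1-\varepsilon)$. If $\nabla^2u$ has modulus of continuity $K\omega$, then $\ell_u$ is $\omega$-smooth with constant $8K$. If $\mathbb Ez=0$, then $\sigma^2=\mathbb E|z|^2$ and*
$$L_n=\frac{\sigma^2}{2}\Big(1+\frac1n\Big)+\mathbb E\,Vu(\bar z_n).\tag{1}$$

The *fair coin* is the uniform distribution on $\{-1,+1\}$. Its sample mean lies on a grid of spacing $2/n$, and a wave of matching period produces teeth at about $\sqrt n$ consecutive sample sizes. The next lemma superposes $J$ such waves, at a cost of only $\sqrt J$ in smoothness.

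**Lemma 2.** *There is an absolute constant $c>0$ with the following property. Let $\omega$ be a modulus. Suppose that, along an infinite set of integers $M$, we are given integers $J_M$ with*
$$1\le J_M\le c\sqrt M,\qquad J_M=O\big(M\omega(1/M)^2\big).$$
*Then for every $\varepsilon>0$ there is an $\omega$-smooth loss $\ell_u$, with $d=1$ and $\kappa\le1+\varepsilon$, such that the fair coin has at least $cJ_M\sqrt M$ ascents in $[M,2M)$ for infinitely many of these $M$.*

Together with Theorem 1, this answers our question.

**Theorem 2.** *For a modulus $\omega$, the following are equivalent.*

1. *$\omega(t)=o(\sqrt t)$ as $t\to0$.*
2. *$A_{\rm erm}$ is weakly monotonic for every $\omega$-smooth loss, on every domain and in every dimension.*
3. *The fair coin has finitely many ascents for every $\omega$-smooth loss with $d=1$.*

*When these fail, the counterexample to 3 can have $\kappa$ arbitrarily close to $1$.*

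Below the exponent $1/2$, much more is possible. Theorem 1 limits the height of an ascent to $O(n^{-3/2-\alpha})$. Up to an arbitrarily small loss in this exponent, every sequence of deviations of that size occurs exactly.

**Theorem 3.** *Let $0<\alpha<1/2$ and $3/2+\alpha<s<2$, and let $d$ be so large that*
$$s>\tfrac12+(1+\alpha)(1+4/d).\tag{2}$$
*There is a distribution $D$ on $2^d$ points of $\mathbb R^d$, with mean zero and $\mathbb E|z|^2=\sigma^2>0$, for which the following holds. For every $\varepsilon>0$ there is an $n_0$ such that, for every real sequence with $|e_n|\le n^{-s}$, some $C^{2,\alpha}$ loss $\ell_u$ with $\kappa\le1+\varepsilon$ and $K\le\varepsilon$ has*
$$L_n=\frac{\sigma^2}{2}\Big(1+\frac1n\Big)+e_n\qquad\text{for all }n\ge n_0.$$

**Corollary 1.** *Let $0<\alpha<1/2$ and $0<\gamma<1/2-\alpha$. Let $\mathcal U\subset\mathbb N$ be any set whose runs of consecutive elements below $n$ have length $O(n^\gamma)$. There are a $C^{2,\alpha}$ loss and a finitely supported distribution whose set of ascents differs from $\mathcal U$ in finitely many places. In particular, the ascents can have density one.*

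Such a learner still converges at the rate $1/n$. Nearly every additional sample makes it worse, and all its progress occurs on a set of sample sizes of density zero.

### 4.3 Counting the Ascents of a Single Parameter

The dimension in Theorem 3 grows as $\alpha$ approaches $1/2$. With only one parameter, a loss cannot resonate with so many sample sizes, whatever the distribution.

**Theorem 4.** *Let $d=1$ and $1/4\le\alpha\le1/2$. For every $C^{2,\alpha}$ loss and every distribution,*
$$U(M)=O\big(M^{3/2-2\alpha}\log^5M\big),$$
*with a constant that may depend on both. Conversely, there is a $C^{2,\alpha}$ loss for which the fair coin satisfies*
$$\limsup_{M\to\infty}\ U(M)/M^{3/2-2\alpha}>0.$$

A $C^{2,1/4}$ loss is also $C^{2,\alpha}$ for every smaller $\alpha$, because its Hessian is bounded. So in one dimension, $C^{2,\alpha}$ smoothness forces the ascents to have density zero if and only if $\alpha>1/4$.

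## 5 Some Examples

**Penalized logistic regression.** On bounded inputs, the loss $\log(1+e^{-y\,x\cdot h})+\frac\lambda2|h|^2$ is $C^{2,1}$. Evaluated with this loss, its empirical minimizer is weakly monotonic. The value of $N$ depends only on $\lambda$ and the input radius.

**The variance of a normal distribution.** Theorem 3 of [1] shows that fitting the variance of a centered normal is not weakly monotonic if $\mathcal Z$ contains a neighborhood of the origin. We can now characterize the domains $\mathcal Z\subset\mathbb R\setminus\{0\}$ on which it is weakly monotonic. They are exactly those with $\sup|z|/\inf|z|<\infty$.

For sufficiency, let $h$ be the precision, so that the loss is $\frac12(hz^2-\log h)$ plus a constant. All minimizers are stationary points in one compact subinterval of $(0,\infty)$. The proof of Theorem 1 uses its derivative bounds only on the convex hull of the minimizers, so it applies. For necessity, the two-point criterion in the proof in [1] is invariant under rescaling the data. It therefore needs only points $a,b\in\mathcal Z$ with $|b/a|$ arbitrarily small.

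**Estimating a location or a probability.** Our one-dimensional counterexamples have the form $\frac12(h-z)^2+\phi(h)$, with $\phi$ supported near $0$. For $z=\pm1$ and $h$ in a neighborhood of $[-1,1]$, this equals $\rho(h-z)$, where
$$\rho(x)=\tfrac12x^2+\phi(x-1)+\phi(x+1).$$
So they are ordinary M-estimators of location. In the parametrization $h=\Psi'(y)$, the same learner reports the observed mean of the coin and is evaluated by a strictly proper scoring rule.

## 6 Discussion and Conclusion

It is asked in [1] when risk monotonic behavior can be guaranteed. For regular losses, Theorem 2 settles what the continuity of the Hessian can contribute. It also shows that the rare, influential point used in [1] is not the only source of nonmonotonicity for smooth losses. A fair coin and an almost quadratic loss suffice, because the grid of possible sample means changes with $n$.

The results also bear on the link between learning rates and monotonicity raised in [1]. Every curve in Theorem 3 has the same rate and the same leading constant as mean estimation. Some of these curves eventually decrease at every step, and others increase at almost every step.

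Our counterexamples are constructed losses. They do not decide the behavior of particular losses such as Huber's or the squared hinge. We have also not optimized the power of $\kappa$ in Theorem 1 or the logarithm in Theorem 4.

The main question left open concerns intermediate dimensions. Let $\alpha_d$ be the infimum of the exponents that force the ascents to have density zero in dimension $d$. Our results give
$$\alpha_1=\tfrac14,\qquad \frac{d-8}{2d+8}\le\alpha_d\le\tfrac12,$$
so $\alpha_d\to1/2$. We do not know its value for any $d\ge2$.

## Proofs

### Theorem 1

Write $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. By strong convexity, every empirical or population minimizer has norm at most $\sup_z|\nabla\ell(z,0)|$. All loss gradients at such points therefore have norm at most $G$, and in particular $\sigma\le G$. Strong convexity also bounds $|A_{\rm erm}(S_k)-h^*|$ by the norm of the empirical gradient at $h^*$, so
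$$\|A_{\rm erm}(S_k)-h^*\|_2\le\sigma/\sqrt k.\tag{3}$$

Put $m=n+1$. Let $F$ be the empirical risk on $S_m$, let $h$ be its minimizer, and let $H=\nabla^2F(h)$. Let $h_i$ be the minimizer after removing $z_i$, and put
$$\delta_i=h_i-h,\qquad g_i=\nabla\ell(z_i,h),\qquad s=\|\delta_1\|_2.$$
Then $\sum_ig_i=0$. The empirical risk without $z_i$ has gradient $-g_i/n$ at $h$, so $|\delta_i|\le G/n$. The optimality condition for $h_i$ reads
$$\nabla F(h_i)=\tfrac1m\nabla\ell(z_i,h_i).\tag{4}$$
The left side is within $K\omega(G/n)|\delta_i|$ of $H\delta_i$, and the right side is within $\kappa|\delta_i|/m$ of $g_i/m$. Hence
$$|H\delta_i-g_i/m|\le\eta_n|\delta_i|.$$
On averaging over $i$, the $g_i$ cancel. Since $H\succeq I$, the average $\bar\delta$ of the $\delta_i$ satisfies $\|\bar\delta\|_2\le\eta_ns$.

Each $h_i$ has the law of $A_{\rm erm}(S_n)$. Strong convexity of $R$, the Cauchy–Schwarz inequality, and (3) give
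$$L_n-L_m=\mathbb E\,\frac1m\sum_i\big(R(h_i)-R(h)\big)\ge\frac{s^2}2+\mathbb E[\nabla R(h)\cdot\bar\delta]\ge\frac{s^2}{2}-\frac{\kappa\sigma\eta_ns}{\sqrt m}.\tag{5}$$
With $s\le G/n$ and $\sigma\le G$, this proves the first claim.

The hypothesis of the second claim implies $m\ge64\kappa^6$, and so $n\ge4\kappa^2$. By (4),
$$\kappa m|\delta_1|\ge|\nabla\ell(z_1,h_1)|\ge|\nabla\ell(z_1,h^*)|-\kappa|h_1-h^*|.$$
Using (3), we get $\kappa ms\ge\sigma(1-\kappa/\sqrt n)\ge\sigma/2$. The right side of (5) is therefore at least
$$s^2\big(\tfrac12-2\kappa^2\eta_n\sqrt m\big)\ge\frac{s^2}4\ge\frac{\sigma^2}{16\kappa^2m^2}.\qquad\square$$

### Lemma 1

The maps $\nabla\Psi$ and $\nabla\Phi$ are inverse to each other. At $h=\nabla\Psi(y)$,
$$\nabla^2\ell_u(z,h)=\nabla^2\Phi(h)=(I+\nabla^2u(y))^{-1}.$$
This gives regularity and the value of $\kappa$. These inverses have norm at most $2$, and $|y-y'|\le2|h-h'|$. So the Hessians at $h$ and $h'$ differ by at most $4K\omega(2|h-h'|)\le8K\omega(|h-h'|)$.

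The empirical minimizer is $\nabla\Psi(\bar z_n)$. If $\mathbb Ez=0$, then $R=\Phi+\frac12\mathbb E|z|^2$ and $\nabla\ell_u(z,h^*)=-z$. Finally,
$$\Phi(\nabla\Psi(y))=y\cdot\nabla\Psi(y)-\Psi(y)=\tfrac12|y|^2+Vu(y).$$
Taking $y=\bar z_n$ and expectations gives (1). $\square$

### Lemma 2

We use the Rudin–Shapiro theorem [16]: there are signs $\epsilon_j=\pm1$ such that $|\sum_{j=1}^J\epsilon_je^{ijx}|\le5\sqrt J$ for all $J$ and all real $x$.

**Step 1: the response to one frequency.** Fix a nonzero smooth $\chi\ge0$ supported in $[1,2]$, and put $w(x)=x\chi(x)$. For $M\le n\le2M$, define
$$W_n(\xi)=\mathbb E\big[w(\sqrt M\bar z_n)\cos(\xi\bar z_n)\big].$$
There are constants $c_0,C_0>0$ such that, for large $M$,
$$W_n(\xi)\ge c_0\ \text{ if }|\xi|\le\tfrac12\sqrt M,\qquad |W_n(\xi)|\le C_0M/\xi^2\ \text{ if }0<|\xi|\le\tfrac\pi4M.\tag{6}$$

For the first bound, the cosine is at least $1/2$ wherever $w(\sqrt M\bar z_n)\ne0$. The central limit theorem bounds $\mathbb E\,w(\sqrt M\bar z_n)$ away from zero, uniformly over $M/n\in[1/2,1]$.

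For the second, write $w(x)=\int\hat w(v)e^{ivx}dv$. Then
$$W_n(\xi)=\operatorname{Re}\int\hat w(v)\cos^n\Big(\frac{\xi+v\sqrt M}{n}\Big)dv.$$
If $|v|\le|\xi|/(2\sqrt M)$, the argument of the cosine has absolute value between $|\xi|/(2n)$ and $3\pi/8$. The power of the cosine is then at most $e^{-\xi^2/(16M)}$. The remaining $v$ contribute $O(M/\xi^2)$, because $\hat w$ decays rapidly.

**Step 2: one block of teeth.** Fix $q\ge1$ with $3C_0/q^2\le c_0/2$, and set $c=1/(16q)$. For $1\le J\le c\sqrt M$, put $Q=\lceil q\sqrt M\rceil$ and $m_j=M+jQ$. Then $(J+1)Q\le M/4$. Define
$$P(y)=\sum_{j=1}^J\epsilon_j\sin(\pi m_jy),\qquad u_M(y)=c_0^{-1}M^{-5/2}\chi(\sqrt My)P(y).$$
We have $|P|\le5\sqrt J$. Bernstein's inequality for trigonometric polynomials gives $|P^{(r)}|\le5\sqrt J(2\pi M)^r$. So $u_M$ is supported in $[M^{-1/2},2M^{-1/2}]$ and
$$\|u_M^{(r)}\|_\infty\le C\sqrt J\,M^{r-5/2},\qquad r=0,1,2,3.\tag{7}$$
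Also, uniformly in $y$,
$$Vu_M(y)=c_0^{-1}M^{-3}w(\sqrt My)P'(y)+O(M^{-9/4}).$$
Since $n\bar z_n$ is an integer with the parity of $n$, we have $\cos(\pi m_j\bar z_n)=(-1)^n\cos(\pi(m_j-n)\bar z_n)$. Therefore
$$\mathbb E\,Vu_M(\bar z_n)=\frac{(-1)^n\pi}{c_0M^2}\sum_{j=1}^J\epsilon_j\frac{m_j}{M}W_n\big(\pi(m_j-n)\big)+O(M^{-9/4}).$$

Suppose that $|n-m_j|\le\sqrt M/7$ for some $j$. By (6), the $j$th term of the sum has sign $\epsilon_j$ and size at least $c_0$. For $i\ne j$, we have $|i-j|q\sqrt M/2\le|m_i-n|\le M/4$. The other terms thus total at most $3C_0/q^2\le c_0/2$ in absolute value. For large $M$, it follows that
$$(-1)^n\epsilon_j\,\mathbb E\,Vu_M(\bar z_n)\ge M^{-2}.$$
So the sign alternates throughout each of $J$ disjoint windows in $[M,5M/4]$. At least $J\sqrt M/10\ge cJ\sqrt M$ values of $n$ in these windows satisfy
$$\mathbb E\,Vu_M(\bar z_{n+1})-\mathbb E\,Vu_M(\bar z_n)\ge2M^{-2}.\tag{8}$$

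**Step 3: infinitely many blocks.** Take $J=J_M$. Choose $M_1<M_2<\cdots$ from the given set, with $M_1$ large, and let $u=\sum_ku_{M_k}$. We take each $M_{k+1}$ so large that

- $2M_{k+1}^{-1/2}<1/(2M_k)$, and
- $|\mathbb E\,V(u_{M_1}+\dots+u_{M_k})(\bar z_n)|\le\frac12M_{k+1}^{-2}$ for all $n\ge M_{k+1}$.

The second requirement can be met because, by Hoeffding's inequality, this expectation is $O(e^{-n/(2M_k)})$. The first makes the supports disjoint. It also places all blocks after the $k$th inside $(0,1/(2M_k))$, which contains no value of $\bar z_n$ with $n\le2M_k$.

By (7), the series converges in $C^2$, with $u(0)=0$ and $\|u''\|_\infty=O(M_1^{-1/4})$. Concavity gives $\omega(t)\ge\omega(1/M)\min(1,Mt)$. So (7) and the assumption on $J_M$ yield
$$|u_M''(y)-u_M''(y')|\le2C\sqrt{J_M/M}\,\min(1,M|y-y'|)\le C'\omega(|y-y'|).$$
At most two blocks contribute to $u''(y)-u''(y')$. By Lemma 1, $\ell_u$ is $\omega$-smooth, and $\kappa\le1+\varepsilon$ if $M_1$ is large enough.

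For $M=M_k$ and each $n$ in (8), formula (1) gives
$$L_{n+1}-L_n\ge2M^{-2}-M^{-2}-\frac1{2n(n+1)}>0.\qquad\square$$

### Theorem 2

Statement 1 gives $\eta_n\sqrt{n+1}\to0$, so it implies 2 by Theorem 1. Clearly 2 implies 3.

If 1 fails, there are $a>0$ and $t_k\to0$ with $\omega(t_k)\ge a\sqrt{t_k}$. For $M=\lfloor1/t_k\rfloor$, we then have $\omega(1/M)\ge a/\sqrt{M+1}$. Lemma 2 with $J_M=1$ shows that 3 fails, with $\kappa$ as close to $1$ as desired. $\square$

### Theorem 3

Condition (2) forces $d\ge9$, and hence
$$\sum_{j\ge2}j^2(1.1/j)^d<1/20.\tag{9}$$
Let $z=x-p$, where $x\in\{0,1\}^d$ has independent coordinates with mean vector $p$, to be chosen. Then $\bar z_n=X_n/n-p$, where $X_n$ has independent binomial coordinates. We will show that most values of $\bar z_n$ are isolated from the values at other sample sizes, and then place a bump at each of them. Constants may depend on $d$.

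**Step 1: isolated values.** Call $k\in\mathbb Z^d$ *$n$-isolated* if, for every integer $t$ not divisible by $n$, the sup-norm distance from $tk/n$ to $\mathbb Z^d$ exceeds $\rho=n^{-3/d}$. If $k$ is not $n$-isolated, then one of the following holds:

- (a) some prime divisor of $n$ divides every coordinate of $k$;
- (b) the distance lies in $(0,\rho]$ for some $1\le t<n$.

Fix $t$ and let $g=\gcd(t,n)$. If $k$ is uniform modulo $n$, then $tk/n$ is uniform on the grid of spacing $g/n$ in the torus. The event in (b) is empty if $g/n>\rho$. Otherwise it has probability at most $(2\rho+g/n)^d\le(3\rho)^d$. Summing over $t$, a fraction at most $3^dn^{-2}$ of the residue classes satisfies (b).

If $p$ is drawn uniformly from $[0,1]^d$, then $X_n$ is uniform on $\{0,\dots,n\}^d$. It then satisfies (b) with probability at most $6^dn^{-2}$. This is summable, so for almost every fixed $p$ the probability of (b) tends to zero. Fix such a $p$ in $[1/3,2/3]^d$.

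The law of each coordinate of $X_n$ is unimodal, with largest atom $O(n^{-1/2})$. The probabilities of two residue classes modulo $j$ differ by at most twice this atom. So, for large $n$,
$$\mathbb P(X_n\in j\mathbb Z^d)\le(1/j+Cn^{-1/2})^d\le(1.1/j)^d,\tag{10}$$
where the first inequality holds for all $j$ and the second for $j\le n^{1/4}$. At most three prime divisors of $n$ exceed $n^{1/4}$. By (9), event (a) therefore has probability at most $1/20+o(1)$.

Put $b_n=n^{-1/2}/\log n$ and $r_n=\frac14n^{-1-4/d}$. Let $\Gamma_n$ consist of the points $k/n-p$ of norm at least $b_n$ for which $k\in\{0,\dots,n\}^d$ is $n$-isolated. The central limit theorem gives $\mathbb P(|\bar z_n|<b_n)\to0$. Hence
$$\mathbb P(\bar z_n\in\Gamma_n)\ge0.9\quad\text{for large }n.$$

Let $y\in\Gamma_n$, let $1\le m\le n^{1+1/d}$, and let $y'$ be a possible value of $\bar z_m$. Then
$$|y-y'|\ge4r_n,\quad\text{unless }n\mid m\text{ and }y=y'.\tag{11}$$
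Indeed, if $n\nmid m$, isolation with $t=m$ gives $|y-y'|>\rho/m$. If $n\mid m$, both points lie on the same grid of spacing $1/m$.

**Step 2: bumps.** Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Define
$$u_n(y)=\sum_{y_0\in\Gamma_n}\frac{y_0\cdot(y-y_0)}{|y_0|^2}\,\chi\Big(\frac{y-y_0}{r_n}\Big).$$
By (11) with $m=n$, the summands have disjoint supports. For large $n$ we have $r_n\le b_n/2$, so $u_n$ vanishes on $\{|y|<b_n/2\}$. On the ball around $y_0$, we have $|y|\le2|y_0|$ and $|\nabla u_n|\le C/|y_0|$. Consequently,
$$Vu_n=1\text{ on }\Gamma_n,\qquad|Vu_n|\le C,\qquad\|\nabla^ju_n\|_\infty\le Cb_n^{-1}r_n^{1-j}\quad(0\le j\le3).\tag{12}$$

**Step 3: solving for the coefficients.** For $m,n\ge n_0$, put $T_{mn}=\mathbb E\,Vu_n(\bar z_m)$. If $n_0$ is large, the entries behave as follows.

- On the diagonal, $T_{mm}=\mathbb P(\bar z_m\in\Gamma_m)\in[0.9,1]$.
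- If $m\ne n$ and $m\le n^{1+1/d}$, then (11) gives $T_{mn}=0$ unless $m=jn$ with $2\le j\le n^{1/d}$. In that case, by (10), $0\le T_{mn}\le\mathbb P(X_m\in j\mathbb Z^d)\le(1.1/j)^d$.
- If $m>n^{1+1/d}$, Hoeffding's inequality gives $|T_{mn}|\le C\,\mathbb P(|\bar z_m|\ge b_n/2)\le C\exp(-c'm^{1/(d+1)}/\log^2m)$ for some $c'>0$.

Using (9) and $s<2$, and increasing $n_0$, we obtain
$$\sup_{m\ge n_0}\ \sum_{n\ge n_0,\ n\ne m}(m/n)^s|T_{mn}|\le0.1.$$
So $\|T-I\|\le0.2$ on the Banach space of sequences with norm $\sup_{n\ge n_0}n^s|a_n|$. The equation $Ta=e$ therefore has a solution with $|a_n|\le2n^{-s}$. Put $u=\sum_{n\ge n_0}a_nu_n$.

**Step 4: smoothness.** Let $M\ge n_0$. If $M\le n<m<2M$, then $n\nmid m$ and $m\le n^{1+1/d}$. By (11), $u_n$ and $u_m$ have disjoint supports. So by (12), the block $v_M=\sum_{M\le n<2M}a_nu_n$ satisfies
$$\|\nabla^jv_M\|_\infty\le CM^{1/2-s}(\log M)\,r_M^{1-j}\qquad(0\le j\le3).$$
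Interpolating between $j=2$ and $j=3$ bounds its $C^{2,\alpha}$ norm by
$$CM^{1/2-s+(1+\alpha)(1+4/d)}\log M.$$
The exponent is negative by (2). Summing over $M=2^in_0$ shows that the series for $u$ converges in $C^{2,\alpha}$. Its norm tends to zero as $n_0\to\infty$, uniformly in $e$. Finally, $u(0)=0$ and $\mathbb E\,Vu(\bar z_m)=(Ta)_m=e_m$ for $m\ge n_0$. Lemma 1 completes the proof. $\square$

### Corollary 1

Choose $3/2+\alpha<s<2-\gamma$, and take $D$ from Theorem 3. Let $k_n$ be the number of consecutive elements of $\mathcal U$ immediately preceding $n$, so that $k_n=O(n^\gamma)$. Apply the theorem with $e_n=\sigma^2k_n/n^2$ for all large $n$.

If $n\in\mathcal U$, then $k_{n+1}=k_n+1$ and $e_{n+1}-e_n=(1+o(1))\sigma^2/n^2$. This eventually exceeds $\sigma^2/(2n(n+1))$, so $n$ is an ascent. If $n\notin\mathcal U$, then $e_{n+1}=0\le e_n$, and the curve decreases.

For density one, let $\mathcal U$ be the complement of $\{\lfloor j^{1/(1-\gamma)}\rfloor:j\in\mathbb N\}$. $\square$

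### Theorem 4

The lower bound is Lemma 2 with $\omega(t)=t^\alpha$ and $J_M=\lceil\frac c2M^{1-2\alpha}\rceil$.

For the upper bound, rescale and translate so that $\lambda=1$ and $h^*=0$. If $\sigma=0$, the curve is constant, so assume $\sigma>0$. From here on, the positive constants $c,C$ may depend on the loss and the distribution. Let $M$ be large, and put
$$\tau=\frac{\log M}{\sqrt M},\qquad b=R''(0).$$
We will show that, uniformly for $M\le n<2M$,
$$L_{n+1}-L_n=-\frac{\sigma^2}{2bn^2}+o(M^{-2})+r_n,\qquad\text{where}\quad\sum_{M\le n<2M}|r_n|^2\le C\tau^5M^{-2\alpha}.\tag{13}$$
An ascent then requires $|r_n|\ge cM^{-2}$. So $[M,2M)$ contains at most $CM^{3/2-2\alpha}\log^5M$ ascents, and summing over dyadic blocks proves the theorem.

Call a term *negligible* if it is $O(M^{-3})$. Let $g(t)=\partial_h\ell(z,t)$, regarded as a random variable, and define
$$\varphi(t,\theta)=\mathbb Ee^{i\theta g(t)},\qquad\nu(t,\theta)=(1-|\varphi(t,\theta)|^2)^{1/2}.$$
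If $\tilde g$ is an independent copy of $g$, then
$$\nu(t,\theta)=\sqrt2\,\big\|\sin\big(\theta(g(t)-\tilde g(t))/2\big)\big\|_2.$$
Hence $\nu$ is even and subadditive in $\theta$, and it is $C|\theta|$-Lipschitz in $t$. For $|t|\le\tau$, the variable $g(t)$ is uniformly bounded and has variance at least $\sigma^2/2$. So there is a constant $\theta_0>0$ with
$$\nu(t,\theta)\ge c|\theta|\qquad(|t|\le\tau,\ |\theta|\le\theta_0).\tag{14}$$

**Step 1: a Fourier formula.** Let $\chi$ be a smooth cutoff that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Put $a(t)=R'(t)\chi(t/\tau)$ and $\tilde R(h)=R(0)+\int_0^ha(t)\,dt$.

The empirical minimizer $h_n$ is bounded. It is the root of $Y_n(t)=\sum_{i\le n}\partial_h\ell(z_i,t)$, whose derivative is at least $n$. By Hoeffding's inequality,
$$\mathbb P(|h_n|>\tau/2)\le\mathbb P(|Y_n(0)|>n\tau/2)\le2e^{-c\log^2M}.$$
Let $\xi$ be an independent standard normal, and let $\tilde h_n$ be the root of $Y_n(t)+M^{-3}\xi$. Then $|\tilde h_n-h_n|\le M^{-4}|\xi|$. So $L_n-\mathbb E\tilde R(\tilde h_n)$ is negligible, and likewise for $n+1$.

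We have $t<\tilde h_n$ exactly when $Y_n(t)+M^{-3}\xi<0$. Therefore, up to a constant independent of $n$,
$$\mathbb E\tilde R(\tilde h_n)=\int a(t)\,\mathbb P\big(Y_n(t)+M^{-3}\xi<0\big)\,dt.$$
Fourier inversion for a difference of distribution functions now gives
$$L_{n+1}-L_n=\iint\frac{e^{-\theta^2/(2M^6)}}{2\pi i\theta}\,a(t)(1-\varphi)\varphi^n\,dt\,d\theta+O(M^{-3}).\tag{15}$$
The integral converges absolutely, since $|1-\varphi|\le C|\theta|$. The range $|\theta|\ge M^4\theta_0$ is negligible. By (14), so is the range $\tau\le|\theta|\le\theta_0$.

**Step 2: low frequencies.** For $|t|,|\theta|\le\tau$, Taylor expansion gives
$$R'(t)=bt+O(\tau^{1+\alpha}),\qquad\frac{1-\varphi}{i\theta}=-bt-\frac{i\sigma^2\theta}2+O(\tau^{1+\alpha}),$$
$$\varphi^n=e^{inbt\theta-n\sigma^2\theta^2/2}+O(M\tau^{2+\alpha}).$$
We substitute these into (15) and replace $e^{-\theta^2/(2M^6)}$ by $1$. The total error on this square is $O(M\tau^{6+\alpha})=o(M^{-2})$. The resulting integral over $\theta$ extends to $\mathbb R$ at negligible cost.

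Let $f_n$ be the normal density with mean $0$ and variance $n\sigma^2$. Then
$$\frac1{2\pi}\int\Big(-bt-\frac{i\sigma^2\theta}2\Big)e^{inbt\theta-n\sigma^2\theta^2/2}d\theta=-\tfrac12bt\,f_n(nbt).$$
Multiplying by $bt\,\chi(t/\tau)$ and integrating over $t$ gives $-\sigma^2/(2bn^2)$, up to a negligible term. This is the main term of (13).

**Step 3: the resonant set.** For $1\le j<M^4$, define
$$\Omega_j=\{(t,\theta):|t|\le\tau,\ \ j\theta_0\le|\theta|<(j+1)\theta_0,\ \ \nu(t,\theta)\le\tau\}.$$
We claim that, for all $\zeta\in\mathbb C$ and $r>0$,
$$\operatorname{area}(\Omega_j)\le C\tau^2,\qquad\operatorname{area}\{(t,\theta)\in\Omega_j:|\varphi-\zeta|\le r\}\le C\tau r.\tag{16}$$

Fix $t$ and an interval of length $\theta_0$. By subadditivity and (14), the $\theta$ in this interval with $\nu(t,\theta)\le x$ form a set of diameter at most $Cx$. This proves the first bound. The Lipschitz property gives $\nu(0,\theta)\le Cj\tau$ on $\Omega_j$. So the same argument shows that the projection of $\Omega_j$ onto the $\theta$-axis has measure at most $C\min(1,j\tau)$.

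From here on, a prime denotes $\partial_t$. We have $\varphi'=i\theta\,\mathbb E[g'e^{i\theta g}]$ with $1\le g'\le\kappa$, so
$$|\varphi'(t_1,\theta)-\varphi'(t_2,\theta)|\le C|\theta|\big(|t_1-t_2|^\alpha+|\theta||t_1-t_2|\big).\tag{17}$$
On $\Omega_j$, with $\psi=\arg\varphi$,
$$\frac{|\varphi'|}{|\theta|}\ge\mathbb E[g'\cos(\theta g-\psi)]\ge1-\kappa(1-|\varphi|)\ge\frac12.\tag{18}$$

Fix $\theta$ in the $j$th band, and cut $[-\tau,\tau]$ into at most $C(1+j\tau)$ intervals of length at most $c/j$. If $c$ is small, (17) shows that $\varphi'$ varies by at most $|\theta|/4$ on each. On an interval that contains a point of the section of $\Omega_j$, (18) then gives
$$|\varphi(t_1,\theta)-\varphi(t_2,\theta)|\ge|\theta||t_1-t_2|/4.$$
So the $t$ with $(t,\theta)\in\Omega_j$ and $|\varphi-\zeta|\le r$ have measure at most $Cr(1/j+\tau)$. Since $(1/j+\tau)\min(1,j\tau)\le2\tau$, the second bound in (16) follows.

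**Step 4: a mean-square bound.** Let $B$ be measurable and independent of $n$, with $|B|\le1$. Put $c_n=\int_{\Omega_j}B\varphi^n$. We claim that
$$\sum_{M\le n<2M}|c_n|^2\le C\tau^3.\tag{19}$$
With $q=1-1/M$, the identity $\sum_{n\ge0}(n+1)w^n=(1-w)^{-2}$ gives
$$\sum_{M\le n<2M}|c_n|^2\le\frac CM\sum_{n\ge0}(n+1)q^n|c_n|^2\le\frac CM\int_{\Omega_j}\int_{\Omega_j}\frac{dx\,dy}{|1-q\varphi(x)\overline{\varphi(y)}|^2}.$$
Put $\zeta=q\varphi(y)$. For $|w|\le1$, we have $|1-w\bar\zeta|\ge\max(1/M,|w-\zeta|)$. By (16), the integral over $x$ is at most
$$\int_{1/M}^\infty2r^{-3}\,C\tau r\,dr=2C\tau M.$$
Integrating over $y$ and using $\operatorname{area}(\Omega_j)\le C\tau^2$ proves (19).

**Step 5: the gain from smoothness.** Fix $|\theta|\ge\theta_0$, and put
$$\delta=\frac1{M|\theta|},\qquad\eta=\delta^\alpha+\frac1M,\qquad\Delta(t)=\frac{\varphi(t+\delta,\theta)-\varphi(t,\theta)}{\delta}.$$
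By (17), $|\Delta-\varphi'|\le C|\theta|\eta$ and $|\Delta'|\le C|\theta|\eta/\delta$.

Fix a map $f:\mathbb C\to\mathbb C$ that is smooth in the real sense, is bounded with bounded derivative, and satisfies $f(w)=1/w$ for $|w|\ge1/4$. Let $v=f(\Delta/\theta)/\theta$. Then
$$|v|\le C/|\theta|,\qquad|v'|\le CM\eta.$$
On $\Omega_j$, (18) gives $|\Delta|\ge|\theta|/4$ for large $M$. There we have $v=1/\Delta$ and $|1-v\varphi'|\le C\eta$.

The function $k=a(1-\varphi)$ is continuously differentiable and supported in $[-\tau,\tau]$, with $|k|\le C\tau$ and $|k'|\le C(1+\tau|\theta|)$. Integration by parts gives
$$\int k\varphi^n\,dt=\int\Big(B_1+\frac{M}{n+1}B_2\Big)\varphi^n\,dt,\qquad B_1=k(1-v\varphi'),\quad B_2=-\frac{(kv)'\varphi}{M}.$$
Both $B_1$ and $B_2$ are uniformly bounded and independent of $n$. On $\Omega_j$,
$$|B_1|+|B_2|\le C(\tau\eta+\delta)\le C\tau\big((Mj)^{-\alpha}+M^{-1}\big).$$
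The last step uses $\delta^{1-\alpha}\le CM^{-1/2}\le C\tau$, which holds because $\alpha\le1/2$.

Insert this identity into the part of (15) with $\theta_0\le|\theta|<M^4\theta_0$. Outside the sets $\Omega_j$, we have $|\varphi|^n\le e^{-(\log M)^2/2}$, so that contribution is negligible. Let $r_n$ be the contribution of all the $\Omega_j$.

The factor $1/\theta$ in (15) has size at most $C/j$ on $\Omega_j$. Apply (19) to the $B_1$ and $B_2$ terms separately, and use $M/(n+1)\le1$ and the triangle inequality in $\ell^2$. This gives
$$\Big(\sum_{M\le n<2M}|r_n|^2\Big)^{1/2}\le C\tau^{5/2}\sum_{1\le j<M^4}\frac{(Mj)^{-\alpha}+M^{-1}}{j}\le C\tau^{5/2}M^{-\alpha},$$
which proves (13). $\square$
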